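\documentclass[a4paper,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Hr}{\bar{H}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Relative Information Loss in the Level Crossings of Band-Limited, Non-Gaussian Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A quantizer running in continuous time reveals when its input crosses the thresholds. We compare the rate $\rho$ of these crossings with the information dimension rate $d>0$ of a stationary, ergodic, band-limited source of finite power, which need not be Gaussian. If $d$ equals the measure of the spectrum, we prove that the output determines the source almost surely for $\rho>d$, and that the output entropy per unit time at sampling rate $n$ is $(\min\{\rho,d\}+o(1))\log n$. With a known Gaussian dither of any positive power, both results hold for all sources that are rectifiable in a sense defined here. These include sparse pulse trains, for which $d$ can be far below the Landau rate. Under an additional bounded-divergence condition, the relative information loss in both settings is $(1-\rho/d)^+$, and for $\rho<d$ every reconstruction fails almost surely.
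\end{abstract}

\section{Introduction}\label{sec:intro}
An information-theoretic system theory should tell us which fraction of a signal a device destroys, and when the signal can be restored. To this end Geiger and Kubin~\cite{GK} defined the relative information loss $l(X\to Y)$, related it to R\'enyi's information dimension~\cite{Renyi}, and conjectured that under suitable conditions
\begin{equation}\label{eq:conj}
 l(X\to Y)=1-\frac{d(Y)}{d(X)}.
\end{equation}
Their first example is a quantizer acting on a continuous random vector, whose loss is 100\% whatever its design. A quantizer acting on a \emph{waveform} behaves differently, because its switching times are real numbers.

How much these times say about a band-limited signal is an old question~\cite{BondCahn}. Bar-David~\cite{BarDavid} recovered bounded signals from their crossings with a large sinusoid, which occur at least at the Nyquist rate. Logan~\cite{Logan} proved that a band-pass signal of less than one octave is determined up to scale by its zero crossings, provided it shares no zeros other than simple real ones with its Hilbert transform. This theorem became influential in the theory of vision~\cite{MUP}. For Gaussian noise it is customary to compare Rice's crossing rate~\cite{Rice} with the number of degrees of freedom, that is, with the Landau rate~\cite{Landau}; see, e.g.,~\cite{ZCWI}. On the entropy side, Marco and Neuhoff~\cite{MN} showed that the entropy of the quantized samples in a fixed interval diverges with the sampling rate, and gave an upper bound on its growth for Gaussian inputs.

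In this work we compare the crossing rate $\rho$ with the information dimension rate $d(X)$ of Geiger and Koch~\cite{GKoch}. The source is stationary, ergodic, band-limited, and of finite power, and we treat two settings. In the first, $d(X)$ is positive and equal to the Landau rate, and nothing more is assumed. In the second, a known Gaussian dither is added, and the source need only be \emph{rectifiable} (Definition~\ref{def:tangent}), as sparse pulse trains are. In both settings we prove that
\[
 d(Y)=\min\{\rho,d(X)\},
\]
and that $X$ can be reconstructed exactly if $\rho>d(X)$. If the source also has \emph{bounded divergence} (Definition~\ref{def:div}), then~\eqref{eq:conj} holds and reconstruction is impossible for $\rho<d(X)$. For such sources information dimension is thus the sharp threshold. It is known to play this role in analog compression with suitably chosen linear encoders~\cite{WV}; here the encoder is a given quantizer, which samples at times selected by the signal itself.

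Two ideas in the proofs have earlier sources. We pass from dimension to estimation error by the I-MMSE relation~\cite{GSV}, as in the theory of MMSE dimension~\cite{WVmmse}. The argument of Section~\ref{sec:position} is modelled on the general position theorem for hyperplane sections of algebraic curves~\cite[Ch.~III]{ACGH}.

Section~\ref{sec:def} contains the definitions. In Section~\ref{sec:prop} we construct small perturbations of a source that preserve its law, and in Section~\ref{sec:position} we use them to show that crossings are in general position. The loss is computed in Section~\ref{sec:loss} and the reconstruction error in Section~\ref{sec:error}. Examples follow in Section~\ref{sec:examples}.

\section{A Definition of Relative Information Loss for Waveforms}\label{sec:def}
The source $X=(X_k)_{k\in\Z}$ is real, stationary, and ergodic, with $\E X_0^2<\infty$. Its spectral measure is supported in $[-B,B]$, where $0<B<1/2$ by the choice of the time unit. Let $\Omega$ be the set on which the density of the absolutely continuous part of this measure is positive. The \emph{Landau rate} is its Lebesgue measure $W=|\Omega|$. The set $\Omega$ may be any symmetric measurable set, and singular spectral components are allowed.

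Fix a real, even Schwartz function $\varphi$ whose Fourier transform equals $1$ on $[-B,B]$ and is supported in $(-1/2,1/2)$. The \emph{waveform} of a sequence $x$ of at most polynomial growth is
\[
 x(t)=\sum_k x_k\varphi(t-k).
\]
It is an entire function of exponential type, and for $x=X$ it is the usual band-limited interpolation. The quantizer has thresholds $u_1<\dots<u_J$, input $S=X+N$, and output
\[
 Y(t)=\#\{j: S(t)>u_j\},\qquad t\in\R .
\]
The \emph{dither} $N$, which may be zero, is known at the output. Let $Z$ be the set of real times at which $S$ equals a threshold. For a stationary subset $Z'\subseteq Z$ we write $\rho(Z')=\E\#(Z'\cap[0,1))$, and we call $\rho=\rho(Z)$ the \emph{crossing rate}.

For a stationary sequence $A$ with $H(A_0)<\infty$ and a jointly stationary process $O$, put $\Hr(A|O)=\lim_L H(A_1^L|O)/L$, where the conditioning is on all of $O$. The limit is also the infimum over $L$. We use the chain rule $\Hr(A,A'|O)=\Hr(A|O)+\Hr(A'|A,O)$ freely~\cite{Down}. Logarithms are natural, and $C$ denotes constants that may change from line to line.

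\begin{definition}\label{def:loss}
Let $\hat X_n=\lfloor nX\rfloor/n$ (samplewise), and let $Y_n$ be the sequence of blocks $(Y(k+j/n))_{0\le j<n}$, $k\in\Z$. Provided the limits exist, we put
\[
 d(X)=\lim_{n\to\infty}\frac{\Hr(\hat X_n)}{\log n},\qquad
 d(Y)=\lim_{n\to\infty}\frac{\Hr(Y_n|N)}{\log n},\qquad
 l(X\to Y)=\lim_{n\to\infty}\frac{\Hr(\hat X_n|Y,N)}{\Hr(\hat X_n)}.
\]
\end{definition}
The first quantity is that of~\cite{GKoch}, and the last is that of~\cite{GK} with entropy rates in place of entropies. The output is discrete in amplitude, so $d(Y)$ refines it in time.

We also need a linear notion of dimension per unit time. A random operator between spaces $\ell^2(\Z)^q$, with deterministically bounded norm, is \emph{stationary} if shifting the underlying processes conjugates it by the shift. Let $\tau(A)$ be the expected trace of the diagonal block of $A$ at time $0$. Stationarity gives $\tau(A^*A)=\tau(AA^*)$, and this number vanishes only if $A=0$ a.s. A random closed subspace $\cV$ is stationary if its orthogonal projection $P_\cV$ is, and then $\dim\cV=\tau(P_\cV)$. This is the von Neumann dimension (cf.~\cite{Lueck}). It is additive on orthogonal sums, strictly monotone, and continuous along monotone sequences. By polar decomposition, a stationary $A$ satisfies
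\begin{equation}\label{eq:rank}
 \dim\cV=\dim(\cV\cap\ker A)+\dim\overline{A\cV}.
\end{equation}

The space $\ell^2_F$ of real square-summable sequences with spectrum in a symmetric set $F$ has dimension $|F|$. If a stationary set $Z'$ has at most $q$ points in each $[k,k+1)$, numbering these points embeds $\ell^2(Z')$ in $\ell^2(\Z)^q$ as a subspace of dimension $\rho(Z')$. For such a set, the decay of $\varphi$ and Schur's test give
\begin{equation}\label{eq:PP}
 \sum_{z\in Z'}\ \sup_{|s|\le1}|f^{(j)}(z+s)|^2\le C_{q,j}\|f\|^2,\qquad f\in\ell^2(\Z).
\end{equation}

\begin{definition}\label{def:tangent}
A \emph{constraint} is a function $\Phi(x)=\phi(\ip{a_1}{x},\dots,\ip{a_p}{x})$ with $a_j\in\ell^1(\Z)$ and $\phi\in C^1(\R^p)$. For a countable, shift-invariant family $\cC$ of constraints, the \emph{tangent space} is
\[
 \cT=\{f\in\ell^2_\Omega:\ \ip{\nabla\Phi(X)}{f}=0\text{ for all }\Phi\in\cC\text{ with }\Phi(X)=0\},
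\]
and $D=\dim\cT$. The source is \emph{rectifiable} if $d(X)$ exists and $d(X)=D>0$ for some $\cC$. In that case we always use such a family.
\end{definition}
We will see that $d(X)\le D\le W$ for every $\cC$. Rectifiability therefore means that the spectrum and smooth constraints account for all missing dimensions. The name is borrowed from the finite-dimensional notion used in~\cite{ABDKR}.

From now on we assume one of the following settings.
\begin{itemize}
\item[(A)] \emph{No dither, full dimension.} Here $N=0$ and $d(X)=W>0$. We take $\cC=\emptyset$, so $X$ is rectifiable, and we put $\cH=\cT=\ell^2_\Omega$.
\item[(B)] \emph{Dither.} The source and $\cC$ are arbitrary. The dither is a centered stationary Gaussian process, independent of $X$, with flat spectrum on $[-B,B]$ and any positive power. We put $\cH=\ell^2_{[-B,B]}$. By~\cite{GKoch}, $d(N)=2B=\dim\cH$.
\end{itemize}
In both settings $\cT\subseteq\cH$, the pair $(X,N)$ is ergodic, and $S$ is a.s.\ nonconstant. By Jensen's formula $S$ has $O(L)$ crossings in $[0,L]$, so $\rho<\infty$ by the ergodic theorem. Finally, a nontrivial exponential sum cannot vanish on a set of positive measure. Hence
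\begin{equation}\label{eq:interp}
 g\mapsto(g(t_1),\dots,g(t_p))\ \text{ maps $\cH$ onto $\R^p$ for all distinct }t_1,\dots,t_p.
\end{equation}

\section{Elementary Properties of the Tangent Space}\label{sec:prop}
A Gaussian source can be rotated slightly towards an independent copy without changing its law. For a general source we obtain a substitute by observing it in weak noise and drawing a new signal from the posterior law. The next lemma shows that information dimension bounds from below the number of directions in which this moves the signal.

Call a random vector $a$ \emph{admissible} if $|a_k|\le Ab_k$ for a deterministic $b\in\ell^1$ and a finite random variable $A$. Gradients of constraints are admissible. So are the vectors that evaluate a derivative of a waveform at a random time.

\begin{lem}[Perturbation]\label{lem:pert}
Let $\omega=(V,O)$ be stationary, where $V$ has $p$ real channels of finite power and $O$ takes values in a Polish space. Let $O_n$ be stationary functions of $\omega$ that include $O$, and let $\gamma=\limsup_n\Hr(\hat V_n|O_n)/\log n$. There are integers $n_i$, numbers $\theta_i\to0$ with $n_i\theta_i\to\infty$, processes $v_i$ jointly stationary with $\omega$, and a stationary operator $K=K(\omega)$ with the following properties.
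\begin{enumerate}
\item[(a)] The process $\omega_i=(V+\theta_iv_i,O)$ has the law of $\omega$ and yields the same $O_{n_i}$. Each $v_i$ is a difference of two standard white Gaussian sequences.
\item[(b)] $\Psi(\omega_i)\to\Psi(\omega)$ in probability for every Borel map $\Psi$ into a separable metric space.
\item[(c)] $0\le K\le I$ and $\tau(K)\ge\gamma$. Thus the closed range $\Gamma$ of $K$ has $\dim\Gamma\ge\gamma$.
\item[(d)] If $a(\omega)$ is admissible with bounded $A$, then $\E\ip{a}{v_i}^2\to2\E\ip{Ka}{a}$. If $a(\omega)$ is admissible and $\ip{a}{v_i}\to0$ in probability, then $a\perp\Gamma$ a.s.
\end{enumerate}
\end{lem}
\begin{IEEEproof}
Let $G$ be standard white Gaussian noise independent of $\omega$, and put
\[
 m_n(\theta)=\theta^{-2}\,\E\big|V_0-\E[V_0\,|\,O_n,V+\theta G]\big|^2\le p .
\]
The I-MMSE relation~\cite{GSV} states that $I(V_1^L;V_1^L+G_1^L/n\,|\,O_n)=\int_{1/n}^\infty \mathrm{mmse}_L(\theta)\,\theta^{-3}d\theta$. Here $\mathrm{mmse}_L(\theta)$ is the least mean-squared error in estimating $V_1^L$ from $O_n$ and $V_1^L+\theta G_1^L$. By stationarity and martingale convergence, $\mathrm{mmse}_L(\theta)/L\to\theta^2m_n(\theta)$. The integers $\lfloor nV_k\rfloor-\lfloor nV_k+G_k\rfloor$ have bounded second moments, and hence bounded entropy. Therefore
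\[
 \Hr(\hat V_n|O_n)\le\int_{1/n}^1m_n(\theta)\frac{d\theta}{\theta}+C .
\]
The values of $\theta$ outside $[(\log n)/n,1/\log n]$ contribute $O(\log\log n)$. We can thus choose $n_i$ and $\theta_i$ as stated, with $\liminf_i m_{n_i}(\theta_i)\ge\gamma$.

Let $\mathcal F_i$ be generated by $O_{n_i}$ and $V+\theta_iG$. Let $(\omega_i,G^{i})$ be a conditionally independent copy of $(\omega,G)$ given $\mathcal F_i$. This coupling is stationary, and (a) holds with $v_i=G-G^i$. In particular, $\omega_i\to\omega$ in probability in the product topology. By Lusin's theorem, $\Psi$ is uniformly continuous on a compact set of probability arbitrarily close to one. Since all $\omega_i$ have the same law, (b) follows.

The entries of the matrices $\frac12\E[v_iv_i^{\mathsf T}|\omega]$ are bounded in $L^2$. Pass to a subsequence along which they all converge weakly, and call the limit $K$. It is stationary and positive semidefinite, and $\tau(K)=\lim_i m_{n_i}(\theta_i)\ge\gamma$.

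To bound $K$, take a finitely supported deterministic $a$ and a bounded $\chi(\omega)\ge0$, and put $\chi_i=\E[\chi|\mathcal F_i]$. By (b), $\E(\chi-\chi_i)^2=\frac12\E(\chi(\omega)-\chi(\omega_i))^2\to0$. Consequently,
\[
 \E\,\chi\ip{Ka}{a}=\lim_i\E\,\chi_i\mathrm{Var}(\ip{a}{G}|\mathcal F_i)\le\lim_i\E\,\chi_i\ip{a}{G}^2=\|a\|^2\,\E\chi ,
\]
which proves (c).

The first part of (d) follows by dominated convergence in the double series. For the second part, apply the first to $a\mathbf 1_{\{A\le c\}}$ for a constant $c$. On this event $\ip{a}{v_i}$ is bounded in $L^4$, so it tends to zero in $L^2$. Hence $Ka=0$.
\end{IEEEproof}

By (a), the suprema of the waveform of $v_i$ and of each of its derivatives over a fixed bounded interval are bounded in $L^4$, uniformly in $i$. Unless stated otherwise, we take $O_n=O$.

\begin{lem}\label{lem:range}
Suppose that a channel of $V$ differs by a function of $O$ from a stationary process $A=A(\omega)$ of finite power, whose spectral density vanishes outside $F$. Then the corresponding component of every vector in $\Gamma$ lies in $\ell^2_F$. If $A=X$, it lies in $\cT$.
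\end{lem}
\begin{IEEEproof}
This channel of $v_i$ equals $(A(\omega_i)-A(\omega))/\theta_i$. Its spectral measure is at most $4/\theta_i^2$ times that of $A$. It is also at most $4$ times Lebesgue measure, by Lemma~\ref{lem:pert}(a). So it has a density bounded by $4\cdot\mathbf 1_F$. It follows that $\E\ip{Ka}{a}\le2\|P_{\ell^2_F}a\|^2$ for finitely supported $a$ in this channel, and by continuity for all $a$. This proves the first claim.

Now let $A=X$ and $\Phi\in\cC$, and apply Lemma~\ref{lem:pert}(b) to the indicator of $\{\Phi(X)=0\}$. On this event, $\Phi(X+\theta_iv_i)=0$ except with vanishing probability. Since $\phi$ is $C^1$, we get $\mathbf 1_{\{\Phi(X)=0\}}\ip{\nabla\Phi(X)}{v_i}\to0$ in probability. Lemma~\ref{lem:pert}(d) completes the proof.
\end{IEEEproof}

Taking $V=X$ and no side information gives $\limsup_n\Hr(\hat X_n)/\log n\le D\le W$, as announced. We next follow zeros through the perturbation.

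\begin{lem}\label{lem:track}
Let $A$ be the waveform of a fixed affine combination of channels of $\omega$, with $A\not\equiv0$ a.s. Let $A_i=A+\theta_ia_i$ be the same combination for $\omega_i$. Let $z=z(\omega)$ be a real zero of $A$, of order $r$. With probability tending to one, $A_i$ has exactly one real zero $z_i$ in a neighborhood of $z$ that does not depend on $i$, and this zero has order $r$. Moreover, in probability,
\begin{equation}\label{eq:track}
 \frac{z_i-z}{\theta_i}+\frac{a_i^{(r-1)}(z)}{A^{(r)}(z)}\to0,\qquad \mathbf 1_{\{r\ge2\}}\,a_i(z)\to0 .
\end{equation}
\end{lem}
\begin{IEEEproof}
Apply Lemma~\ref{lem:pert}(b) to the list of zeros in $(-L,L)$ with their orders, for each $L$. Here lists with different lengths or orders are at distance one. This gives the first assertion and $z_i\to z$. The equation $A^{(r-1)}(z_i)=-\theta_ia_i^{(r-1)}(z_i)$ and the mean value theorem give the first limit. If $r\ge2$, then $\theta_ia_i(z_i)=-A(z_i)=O((z_i-z)^2)$, which gives the second.
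\end{IEEEproof}

One case will be used repeatedly. Let $\Theta$ be a discrete process, jointly stationary with $(X,N)$, with $H(\Theta_0)<\infty$. The \emph{basic perturbation} is given by Lemma~\ref{lem:pert} with $V=X$, $O=\Theta$ in setting~(A), and with $V=N$, $O=(X,\Theta)$ in setting~(B). It replaces $S$ by $S+\theta_iv_i$ and leaves $\cT$ unchanged. Conditioning on $\Theta$ changes entropy rates by at most $H(\Theta_0)$, so $\gamma=\dim\cH$. Lemmas~\ref{lem:pert} and~\ref{lem:range} give $K\le P_\cH$ and $\tau(K)\ge\dim\cH$, whence
\begin{equation}\label{eq:full}
 K=P_\cH .
\end{equation}

\begin{cor}\label{cor:simple}
Almost surely, $S'(z)\ne0$ for all $z\in Z$. Each fixed time belongs to $Z$ with probability zero.
\end{cor}
\begin{IEEEproof}
Use the basic perturbation with constant $\Theta$. At a multiple zero $z$ of $S-u_j$ we have $v_i(z)\to0$ by~\eqref{eq:track}. On the event $\{S(t)=u_j\}$ we have $v_i(t)\to0$ by Lemma~\ref{lem:pert}(b). In either case, Lemma~\ref{lem:pert}(d) and~\eqref{eq:full} would make all of $\cH$ vanish at one point, contrary to~\eqref{eq:interp}.
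\end{IEEEproof}

In particular, $Y$ determines $Z$, as well as the threshold and the direction of each crossing.

\section{Crossings are in General Position}\label{sec:position}
A tangent vector leaves a crossing fixed to first order if it vanishes there. For $Z'\subseteq Z$ we therefore put
\[
 \cU(Z')=\{f\in\cT: f(z)=0\text{ for all }z\in Z'\}.
\]
The following theorem says that each crossing removes one dimension until none is left. It allows the subset to be chosen with knowledge of other processes, which will be essential in Section~\ref{sec:error}.

\begin{thm}\label{thm:position}
Assume (A) or (B). Let $Z'\subseteq Z$ be any random subset such that $(X,N,Z')$ is stationary and ergodic. Then
\[
 \dim\cU(Z')=(D-\rho(Z'))^+ .
\]
\end{thm}
\begin{IEEEproof}
Write $\cU=\cU(Z')$. Exhausting $Z'$ by stationary sets with boundedly many points per unit interval and using~\eqref{eq:rank}, we get $\dim\cU\ge D-\rho(Z')$. This settles the case $\cU=0$. By ergodicity we may now assume $\cU\neq0$ a.s., and we must prove $D-\dim\cU\ge\rho(Z')$.

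For $z\in Z'$ let $\nu(z)\ge1$ be the least order to which an element of $\cU$ vanishes at $z$. It is finite by analyticity. Let $Z_m$ consist of those $z\in Z'$ for which
\[
 \nu(z)\le m,\qquad |S'(z)|\ge1/m,\qquad \sup_{|s|\le1}|S''(z+s)|\le m .
\]
These sets increase to $Z'$. Points of $Z_m$ with the same threshold are at least $m^{-2}$ apart, so~\eqref{eq:PP} applies. Define
\[
 \Lambda:\cT\to\ell^2(Z_m)^2,\qquad \Lambda f=\big(f(z),f^{(\nu(z)-1)}(z)\big)_{z\in Z_m},
\]
and let $\cR_m$ be its closed range. Since $\Lambda$ vanishes on $\cU$,
\begin{equation}\label{eq:Rm}
 \dim\cR_m\le D-\dim\cU .
\end{equation}
With $f\in\cU$ we associate the sequences $\alpha_z=f'(z)/S'(z)$ and $\beta_z=f^{(\nu(z))}(z)/S'(z)$ in $\ell^2(Z_m)$. Steps~1 and~2 prove that, almost surely,
\begin{equation}\label{eq:key}
 (\alpha g,\beta g)\in\cR_m\qquad\text{for all }f\in\cU,\ g\in\cH ,
\end{equation}
where the products are pointwise on $Z_m$. Let $e_k$ be the unit vectors of $\ell^2(\Z)$. By stationarity, linearity, and continuity it suffices to treat $f=P_\cU e_0$. We write $c=(\alpha,\beta)$ for this $f$. Constants may depend on $m$.

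\emph{Step 1: Moving the crossings.} Let $\Theta_k$ be the binary word that records which points of $Z\cap[k,k+1)$ belong to $Z'$. Its expected length is finite, and hence so is its entropy. Take the basic perturbation for this $\Theta$. Then $Z'$, $\cU$, and $\nu$ are functions of $\omega$. The vector $f_i=P_{\cU(\omega_i)}e_0$ lies in $\cT$, and $\E\|f_i-f\|\to0$ by Lemma~\ref{lem:pert}(b). Put $M_i=(\theta_i+\E\|f_i-f\|)^{-1/4}$.

Call $z\in Z_m$ \emph{good} if $|v_i|+|v_i'|\le M_i$ on $[z-1,z+1]$, and if $Z'(\omega_i)$ has a point $z_i$ within $1/(2m^2)$ of $z$ with the same threshold and the same value of $\nu$. The rate of the remaining points of $Z_m$ tends to zero. This follows from $M_i\to\infty$ and from Lemma~\ref{lem:pert}(b), applied to the list of points of $Z'$ in $(-1,2)$ with their thresholds and values of $\nu$.

For a good point, $S(z_i)-S(z)=-\theta_iv_i(z_i)$, and $|S'|\ge1/(2m)$ between $z$ and $z_i$. Hence, uniformly in $z$,
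\[
 |z_i-z|\le C\theta_iM_i,\qquad \frac{z_i-z}{\theta_i}=-\frac{v_i(z)}{S'(z)}+O(\theta_iM_i^2).
\]
Both $f_i$ and $f_i^{(\nu(z)-1)}$ vanish at $z_i$. The mean value theorem and~\eqref{eq:PP} now give
\begin{equation}\label{eq:approx}
 \big\|(\theta_i^{-1}\Lambda f_i-v_ic)\mathbf 1_{\rm good}\big\|\le C\big(\theta_iM_i^2+M_i\|f_i-f\|\big)\to0\quad\text{in probability.}
\end{equation}

\emph{Step 2: Passing to the limit.} Let $c^k$ be defined like $c$, with $e_k$ in place of $e_0$. By stationarity,
\[
 \E\sum_{z\in Z_m,\,|z|>r}v_i(z)^2|c_z|^2=\E\sum_{z\in Z_m\cap[0,1)}v_i(z)^2\sum_{k:\,|z-k|>r}|c^k_z|^2 .
\]
Parseval's identity gives $\sum_k|c^k_z|^2\le C$. By the Cauchy--Schwarz inequality and dominated convergence, the right-hand side is at most some $\delta_r$ that does not depend on $i$ and tends to zero as $r\to\infty$. Since the part with $|z|\le r$ is bounded in $L^4$, the variables $\|v_ic\|^2$ are uniformly integrable.

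Let $b(\omega)\in\cR_m^\perp$ with $\|b\|\le1$. Let $b_i$ be its projection onto the vectors of $\cR_m^\perp$ that are supported on good points. By~\eqref{eq:rank}, the orthogonal complement of this subspace in $\cR_m^\perp$ has dimension tending to zero. The projection onto that complement therefore tends to zero in probability on every coordinate vector, and hence on $b$. So $\|b-b_i\|\to0$ in probability. As $b_i\perp\Lambda f_i$,
\[
 \ip{b}{v_ic}=\ip{b-b_i}{v_ic}+\ip{b_i}{v_ic-\theta_i^{-1}\Lambda f_i}.
\]
By~\eqref{eq:approx} this tends to zero in probability, and thus in $L^2$.

Put $w_z=\ip{b_z}{c_z}$, a summable sequence. Let $a^r$ be the admissible vector with $\ip{a^r}{x}=\sum_{|z|\le r}w_zx(z)$. We have shown that $\limsup_i\E\ip{a^r}{v_i}^2\le\delta_r$. By Lemma~\ref{lem:pert}(d) and~\eqref{eq:full}, this means $2\E\|P_\cH a^r\|^2\le\delta_r$. Letting $r\to\infty$, we obtain $\sum_zw_zg(z)=0$ for all $g\in\cH$, that is, $b\perp gc$. Letting $b$ run through the projections of the coordinate vectors onto $\cR_m^\perp$ proves~\eqref{eq:key}.

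\emph{Step 3: Isolating single crossings.} Let $\cH_m$ be the closure of $\cH|_{Z_m}$. By~\eqref{eq:key}, $(\alpha a,\beta a)\in\cR_m$ for all $a\in\cH_m$. Since $\cT\subseteq\cH$, the first component $\alpha a$ lies in $\cH_m$ again, so we can iterate. We have $\beta\alpha=\alpha^2$, because $\beta_z=\alpha_z$ if $\nu(z)=1$ and $\alpha_z=0$ otherwise. Thus $(\alpha^ja,\alpha^ja)\in\cR_m$ for all $j\ge2$. By the Stone--Weierstrass theorem,
\begin{equation}\label{eq:calculus}
 (\chi(\alpha)a,\chi(\alpha)a)\in\cR_m\qquad\text{for all $a\in\cH_m$ and all continuous $\chi$ with }\chi(0)=0 .
\end{equation}
Suppose that $\nu(z)=1$, and choose $f\in\cU$ with $\alpha_z\ne0$. As $\alpha$ is square-summable, this value is isolated and is taken only finitely often. Choose $\chi$ so that $\chi(\alpha)$ is the indicator of that finite set. By~\eqref{eq:interp}, choose $a$ equal to $1$ at $z$ and to $0$ on the rest of the set. We obtain
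\begin{equation}\label{eq:delta}
 (\mathbf 1_{\{z\}},\mathbf 1_{\{z\}})\in\cR_m\qquad\text{for all $z\in Z_m$ with }\nu(z)=1 .
\end{equation}

\emph{Step 4: Excluding higher orders.} Let $\cN_m$ be the closed span of the sequences $(\beta-\alpha)g$ on $Z_m$, for $f\in\cU$ and $g\in\cH$. Subtracting~\eqref{eq:calculus} with $\chi(x)=x$ from~\eqref{eq:key} gives $0\oplus\cN_m\subseteq\cR_m$. The first components of $\cR_m$ span a space of dimension $D-\dim\cU(Z_m)$. So~\eqref{eq:rank} and~\eqref{eq:Rm} give
\[
 \dim\cN_m\le\dim\cU(Z_m)-\dim\cU\to0\qquad(m\to\infty).
\]
But $\dim\cN_m$ is nondecreasing, since restriction maps $\cN_{m+1}$ onto a dense subspace of $\cN_m$. Hence every $\cN_m$ is zero. By~\eqref{eq:interp} this means $\beta=\alpha$ for all $f\in\cU$, that is, $\nu\equiv1$. Now~\eqref{eq:Rm} and~\eqref{eq:delta} give $D-\dim\cU\ge\rho(Z_m)$, and we let $m\to\infty$.
\end{IEEEproof}

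Theorem~\ref{thm:position} cannot follow from the density of $Z$ alone. Take setting~(A) with the single threshold zero, and let the spectrum be a finite union of intervals. Multiplying $X$ by a narrow-band Schwartz function gives a square-summable signal that vanishes on $Z$ and has its spectrum in an arbitrarily small neighborhood of $\Omega$. This is so however large $\rho$ is.

\section{Relative Information Loss for Quantizers}\label{sec:loss}
In~\cite{GK} the input of the quantizer is assumed to have a density. For the lower bound on the loss we use a condition of a similar kind.

\begin{definition}\label{def:div}
Let $\Theta$ be a finite-valued process, jointly stationary with $X$, and let $G$ be independent standard white Gaussian noise. Let $\KL_L(\sigma)$ be the expected divergence of the conditional law of $X_1^L+\sigma G_1^L$ given $\Theta_1^L$ from the Gaussian law with the same mean and covariance. The source has \emph{bounded divergence} if, for some such $\Theta$,
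\[
 \sup_{0<\sigma\le1}\ \limsup_{L\to\infty}\frac{\KL_L(\sigma)}{L}<\infty .
\]
\end{definition}
Section~\ref{sec:examples} verifies this condition for filtered non-Gaussian noise and for sparse sources.

\begin{thm}\label{thm:loss}
Assume (A), or assume (B) with a rectifiable source. Then
\begin{equation}\label{eq:dY}
 d(Y)=\min\{\rho,d(X)\}.
\end{equation}
If, in addition, $\rho\ge d(X)$ or the source has bounded divergence, then
\begin{equation}\label{eq:loss}
 l(X\to Y)=1-\frac{d(Y)}{d(X)}=\Big(1-\frac{\rho}{d(X)}\Big)^+ .
\end{equation}
\end{thm}
\begin{IEEEproof}
Apply Lemma~\ref{lem:pert} with $V=X$, $O=N$, and $O_n=(Y_n,N)$. Let $z$ be a crossing of the threshold $u$. With probability tending to one, $S-u$ has opposite signs at two points of $n_i^{-1}\Z$ within $2/n_i$ of $z$. The perturbed signal has the same $Y_{n_i}$, so the zero $z_i$ of Lemma~\ref{lem:track} satisfies $|z_i-z|\le2/n_i=o(\theta_i)$. By~\eqref{eq:track}, $v_i(z)\to0$ in probability. Lemmas~\ref{lem:pert}(d) and~\ref{lem:range} then give $\Gamma\subseteq\cU(Z)$. With Theorem~\ref{thm:position} and $D=d(X)$ we obtain
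\begin{equation}\label{eq:upper}
 \limsup_{n\to\infty}\frac{\Hr(\hat X_n|Y_n,N)}{\log n}\le(d(X)-\rho)^+ .
\end{equation}

Let $\kappa=\#(Z\cap[0,1))$. The block of $Y_n$ on $[0,1)$ is specified by its first value and by a list of at most $\kappa$ pairs, each consisting of a grid cell and a threshold. This gives a prefix code of length at most $\kappa(\log n+C)+C$, so
\begin{equation}\label{eq:list}
 \Hr(Y_n|N)\le\rho\log n+C .
\end{equation}

The waveforms of $\hat X_n$ and $X$ differ by at most $C_0/n$, with $C_0$ deterministic. Thus $(\hat X_n,N)$ determines the block, except at the grid points where $\hat X_n+N$ is within $C_0/n$ of a threshold. Since all crossings are simple, the number of these points a.s.\ stays bounded as $n\to\infty$. If it is at most $\sqrt{\log n}$, we describe the output at these points directly. Otherwise we use the code above. The second case has vanishing probability and $\E\kappa<\infty$, so $\Hr(Y_n|\hat X_n,N)=o(\log n)$. The chain rule now gives
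\[
 \Hr(Y_n|N)=\Hr(\hat X_n)-\Hr(\hat X_n|Y_n,N)+o(\log n).
\]
Together with~\eqref{eq:upper} and~\eqref{eq:list}, this proves~\eqref{eq:dY}.

Since $Y$ determines $Y_n$, inequality~\eqref{eq:upper} also gives the upper bound in~\eqref{eq:loss}. This suffices if $\rho\ge d(X)$. Under bounded divergence, the matching lower bound is Lemma~\ref{lem:lower} in the Appendix.
\end{IEEEproof}

For these sources, \eqref{eq:dY} gives the exact growth of the entropy per unit time of oversampled quantized data, the quantity behind the question of~\cite{MN}. Listing the crossing times is optimal to first order if and only if $\rho\le d(X)$.

\section{Crossing Rate and Reconstruction Error}\label{sec:error}
We now turn to the probability of a reconstruction error,
\[
 P_e=\inf_\psi\Pr\big(X\ne\psi(Y,N)\big),
\]
where $\psi$ ranges over measurable maps and the entire signal has to be recovered. A vanishing relative loss does not by itself give $P_e=0$, since an ambiguity of dimension zero may remain. We exclude it by perturbing a \emph{pair} of signals with the same output.

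\begin{thm}\label{thm:error}
Assume (A) or (B).
\begin{enumerate}
\item[(i)] If $\rho>D$, then $P_e=0$. In particular, $P_e=0$ if $\rho>W$, and for a rectifiable source $P_e=0$ if $\rho>d(X)$.
\item[(ii)] If the source is rectifiable and has bounded divergence, and if $\rho<d(X)$, then $P_e=1$.
\end{enumerate}
\end{thm}
\begin{IEEEproof}
(i) Let $\check X$ be a conditionally independent copy of $X$ given $(Y,N)$. It suffices to show that $\check X=X$ a.s. If this fails, the stationary triple $(X,\check X,N)$ has an ergodic component with the following properties:
\begin{itemize}
\item $\Delta=X-\check X$ is a.s.\ not identically zero;
\item $S$ and $\check S=\check X+N$ produce the same output;
\item $(X,N)$ and $(\check X,N)$ both have the original law, since that law is ergodic.
\end{itemize}
We work in this component.

Apply Lemma~\ref{lem:pert} to $V=(\Delta,\check S)$, with no side information in~(A) and with $O=\check X$ in~(B). The second channel alone gives $\gamma\ge\dim\cH$. In~(A) both channels have spectral densities vanishing outside $\Omega$. In~(B) they differ from $X$ and $N$ by functions of $O$. So Lemma~\ref{lem:range} gives, in both settings,
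\[
 \Gamma\subseteq\cT\oplus\cH,\qquad\dim\Gamma\ge\dim\cH .
\]

A crossing $z$ of the threshold $u$ is a common zero of $S-u$, $\check S-u$, and $\Delta$. Let $r$ be its order as a zero of $\Delta$. The perturbed process has the same law, so the three zeros $z_i$ supplied by Lemma~\ref{lem:track} coincide with probability tending to one. By~\eqref{eq:track} and Lemma~\ref{lem:pert}(d), all $(f,g)\in\Gamma$ therefore satisfy
\begin{equation}\label{eq:three}
 \frac{f(z)+g(z)}{S'(z)}=\frac{g(z)}{\check S'(z)}=\frac{f^{(r-1)}(z)}{\Delta^{(r)}(z)},\qquad z\in Z .
\end{equation}
Put $\lambda(z)=S'(z)/\check S'(z)$, which is positive because the two signals cross in the same direction. The first equality reads $f=(\lambda-1)g$ on $Z$. Theorem~\ref{thm:position} gives $\cU(Z)=0$, so the map $(f,g)\mapsto g$ is injective on $\Gamma$. By~\eqref{eq:rank}, its range is dense in $\cH$.

We claim that $\lambda\equiv1$. Let $Z^m$ consist of the crossings $z$ with $\lambda(z)\le m$ whose interval $[k,k+1)$ contains at most $m$ crossings. Take $m$ so large that $\rho(Z^m)>D$, and let $\cR$ be the closure of $\cT|_{Z^m}$ in $\ell^2(Z^m)$. The density just proved gives
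\[
 (\lambda-1)g|_{Z^m}\in\cR\qquad\text{for all }g\in\cH .
\]
If $D=0$, then $\cR=0$ and the claim follows from~\eqref{eq:interp}.

Let $D>0$. Since $\cT\subseteq\cH$, the space $\cR$ is invariant under multiplication by $\lambda$. This operator is bounded and self-adjoint, so $\cR$ is also invariant under its spectral projections. For any constant $c$, the space $\cR$ is thus the orthogonal sum of the closed restrictions of $\cT$ to $Z_+=\{z\in Z^m:\lambda(z)>c\}$ and to $Z_-=Z^m\setminus Z_+$. Applying Theorem~\ref{thm:position} to $Z^m$, $Z_+$, and $Z_-$, we get
\[
 D=\min\{D,\rho(Z_+)\}+\min\{D,\rho(Z_-)\}.
\]
As $\rho(Z_+)+\rho(Z_-)>D>0$, one of the two sets must be a.s.\ empty. This holds for all $c$ and all large $m$, so $\lambda$ is a deterministic constant on $Z$. The quantity $\E\sum_{z\in Z\cap[0,1)}\arctan|S'(z)|$ is unchanged when $S$ is replaced by $\check S$. Hence the constant is $1$, as claimed.

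Now let $(f,g)\in\Gamma$. The first equality in~\eqref{eq:three} shows that $f\in\cU(Z)$, so $f=0$. The second then shows that $g$ vanishes on $Z$. These $g$ are dense in $\cH$, which contradicts~\eqref{eq:interp}.

(ii) The mass that the conditional law of $X$ given $(Y,N)$ assigns to the true signal is shift-invariant, and hence a.s.\ constant. If $P_e<1$, this constant is positive. The conditional law is then uniform on a fixed finite number of signals, so $\Hr(\hat X_n|Y,N)=0$ for all $n$. This contradicts~\eqref{eq:loss}.
\end{IEEEproof}

For random vectors with a density and compact support, $P_e\ge l$ was shown in~\cite{GK}. For the sources in~(ii), any positive loss already forces $P_e=1$. Note also that~(i) leaves no unknown scale factor, even for a hard limiter: the law of an ergodic source fixes its power.

\section{Examples}\label{sec:examples}

\subsection{Filtered Non-Gaussian Noise}\label{ssec:noise}
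Let $X$ be the output of a nonzero filter in $\ell^2_{[-B,B]}$, driven by centered i.i.d.\ variables $A_k$ of finite variance and finite differential entropy. Let $\delta$ be the divergence of $A_0$ from the centered Gaussian law of the same variance. The inputs outside $[1,L]$ contribute energy $o(L)$ to $X_1^L$. Compare $X_1^L+\sigma G_1^L$ with the Gaussian vector obtained by dropping these inputs and making the others Gaussian. The moment-matched law is the closest Gaussian law, so the chain rule for divergence gives
\[
 \KL_L(\sigma)\le\delta L+o(L)/\sigma^2 .
\]
Thus $X$ has bounded divergence, with constant $\Theta$. Taking $\sigma=1/n$ shows that $\Hr(\hat X_n)$ is within a constant of its value for the Gaussian process with the same spectrum. Hence $d(X)=W$ by~\cite{GKoch}, and we are in setting~(A).

For every such driving law, every passband, and every quantizer, the loss is therefore $(1-\rho/W)^+$. Moreover, $P_e=0$ for $\rho>W$ and $P_e=1$ for $\rho<W$. The driving law enters only through $\rho$. For instance, for ideal low-pass Gaussian noise and a hard limiter, Rice's formula gives $\rho=W/\sqrt3$. The loss is then about 42\%, against 100\% for the static quantizer of~\cite{GK}.

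\subsection{Sparse Pulse Trains}
Let $q>1/(2B)$ be an integer. Let $p\in\ell^2_{[-B,B]}$ be a rapidly decreasing pulse whose shifts by multiples of $q$ are orthonormal, and put
\[
 X_k=\sum_jA_j\,p_{k-qj-\vartheta}.
\]
Here $\vartheta$ is uniform on $\{0,\dots,q-1\}$ and independent of the i.i.d.\ amplitudes $A_j$. An amplitude is zero with probability $1-s$, where $s>0$. Otherwise it has a density of finite variance and finite differential entropy. Orthonormality forces $W\ge1/q$.

Let $\cC$ contain the inner products with all shifts of $p$. For each possible value of $\vartheta$, let it also contain the coordinates of $x$ minus its projection onto the span of the corresponding pulses. Then $\cT$ lies in the span of the pulses with $A_j\neq0$, so $D\le s/q$. Conversely, $\hat X_n$ and $\vartheta$ determine each $A_j$ to within $C/n$, and $A_j$ has information dimension $s$~\cite{Renyi}. Hence $d(X)=D=s/q$, and $X$ is rectifiable. Bounded divergence follows as in Section~\ref{ssec:noise}, with $\Theta$ marking the positions of the nonzero pulses. In setting~(B) we obtain
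\[
 l(X\to Y)=(1-\rho q/s)^+ ,
\]
and $P_e$ jumps from $1$ to $0$ at $\rho=s/q$.

Let $s\le1/2$. Then rates on both sides of this value occur with a single threshold $u$. Indeed, Rice's formula conditioned on $X$ shows that $\rho$ is continuous in $u$ and vanishes as $u\to\infty$. For $u=0$ it tends to $2B/\sqrt3>s/q$ as the dither power grows. A dithered comparator can thus be lossless at a crossing rate just above $s/q$, which is at most the fraction $s$ of the Landau rate.

\subsection{Amplitude Modulation}
Without dither, the condition $d(X)=W$ cannot be relaxed to approximate equality. Let $X^\circ$ be centered Gaussian with flat spectrum on the two bands $\pm[a,a+b]$. Let
\[
 X(t)=\big(2+\cos(2\pi\epsilon t+\vartheta)\big)X^\circ(t),
\]
where $\vartheta$ is an independent uniform phase, $\epsilon>0$ is irrational, and $a+b+\epsilon\le B$. This source is ergodic. The modulating factor lies in $[1,3]$ and its quantizations have entropy rate zero, so $d(X)=2b$. We also have $W\le2b+4\epsilon$, and the zero-crossing rate is at least $2a$.

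Thus $d(X)/W$ can be arbitrarily close to $1$ while $\rho/W$ is arbitrarily large. Yet the sign of $X$ does not depend on $\vartheta$, so a hard limiter has $P_e=1$.

\section{Conclusion}
For stationary, ergodic, band-limited sources of finite power, we showed that a continuous-time quantizer transfers $\min\{\rho,d(X)\}$ dimensions per unit time and is almost surely invertible if $\rho>d(X)$. This holds without dither for sources of full positive dimension, and with a known Gaussian dither for rectifiable sources. Under bounded divergence the threshold is sharp and the conjectured formula~\eqref{eq:conj} holds.

Three questions are not settled here. At $\rho=d(X)$ the relative loss is zero, but we have not determined $P_e$. For dithered sources that are not rectifiable, we have only the sufficient condition $\rho>D$. Finally, our reconstruction is a measurable function of the entire output, and we make no claim about its stability.

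\appendix
It remains to prove the lower bound used in Theorem~\ref{thm:loss}. It does not follow from~\eqref{eq:list}, because $Y$ reveals the crossings with infinite precision.

\begin{lem}\label{lem:lower}
Assume (A) or (B), and let the source have bounded divergence. Then, for a constant $C$ and all $n$,
\[
 \Hr(\hat X_n|Y,N)\ge\Hr(\hat X_n)-\rho\log n-C .
\]
\end{lem}
\begin{IEEEproof}
We take the pair $(X,\Theta)$ of Definition~\ref{def:div} independent of $N$. Fix $n$, a power of two $m$, and $0<\sigma\le1/n$. Constants $C$ do not depend on these numbers, while terms $o(L)$ may. Write $\hat X$ for the samples of $\hat X_n$ at times $1,\dots,L$, and put
\[
 \xi_k=X_k\mathbf 1_{\{1\le k\le L\}}+\sigma G_k,\qquad S^*=\xi+N,\qquad\Upsilon=(\Theta_1^L,N).
\]
Let $Z^*$ be the set of crossings of $S^*$ in $[0,L]$, each marked with its threshold. Let $\tilde P$ be the law under which $\Upsilon$ keeps its distribution and $\xi$ is conditionally Gaussian, with unchanged conditional mean and covariance. The divergence of the true law of $(\Upsilon,\xi)$ from $\tilde P$ is $\KL_L(\sigma)$.

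\emph{Step 1: Counting crossings.} Let $R=2^{4J}$. For a threshold $u$, let $k_u$ be the number of its crossings in $Z^*$, and let $A_u$ be the mean of $|S^*-u|$ over the complex circle of radius $RL$ about $0$. Jensen's formula gives
\[
 2^{Jk_u}\le\big(A_u/|S^*(0)-u|\big)^{1/4}.
\]
Since $\sum_k|\varphi(\zeta-k)|\le Ce^{\pi|\zeta|}$ for complex $\zeta$, we have $\tilde\E A_u\le Ce^{\pi RL}$. The conditional variance of $S^*(0)$ is at least a constant times $\sigma^2$, so $\tilde\E|S^*(0)-u|^{-1/2}$ is bounded in $L$. Using $2^{\#Z^*}\le\sum_u2^{Jk_u}$ and the Cauchy--Schwarz inequality, we obtain
\begin{equation}\label{eq:count}
 \log\tilde\E\,2^{\#Z^*}\le CL+o(L).
\end{equation}

\emph{Step 2: Selecting crossings.} Divide $[0,L]$ into cells of length $1/m$. Whenever $\mathbf 1_{\{S>u\}}$ and $\mathbf 1_{\{S^*>u\}}$ both change between the ends of a cell, select the first crossing of $u$ by $S^*$ in that cell. The selected set $\Xi\subseteq Z^*$ satisfies $\E\#\Xi\le\rho(L+1)$.

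By Corollary~\ref{cor:simple}, $S$ a.s.\ differs from the thresholds at all grid points. Hence the expected fraction of grid points at which the two indicators disagree tends to zero when first $L\to\infty$ and then $\sigma\to0$. Applying Fano's inequality to each cell and threshold gives
\begin{equation}\label{eq:fano}
 H\big(Y_m|_{[0,L]}\,\big|\,\Xi\big)\le\varepsilon_m(\sigma)L+o(L),\qquad\lim_{\sigma\to0}\varepsilon_m(\sigma)=0 .
\end{equation}

\emph{Step 3: Conditioning on the selected crossings.} Define a reference law $M$ for $(\Upsilon,\xi,\Xi)$ as $\tilde P$ times the counting measure on the subsets of $Z^*$, divided by $\tilde\E2^{\#Z^*}$. By~\eqref{eq:count} and bounded divergence, the true law $P$ satisfies
\begin{equation}\label{eq:PM}
 \KL(P\|M)\le\KL_L(\sigma)+\log\tilde\E\,2^{\#Z^*}\le CL+o(L).
\end{equation}

Under $\tilde P$ and given $\Upsilon$, the process $S^*$ is Gaussian with smooth paths. Because of the noise, its values at distinct times $\mathbf t=(t_1,\dots,t_p)$ have a joint density $\phi_{\mathbf t}$, and its crossings are a.s.\ simple. For thresholds $\mathbf w=(w_1,\dots,w_p)$, let $\mu$ be the Gaussian law of $\xi$ conditioned on $S^*(\mathbf t)=\mathbf w$, and let $\Pi=\prod_j(S^*)'(t_j)$. The weighted Kac--Rice formula~\cite[Thm.~6.4]{AW} states that
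\[
 \tilde\E\Big[\sum_{\mathbf t:\,S^*(\mathbf t)=\mathbf w}\Psi(\mathbf t,\xi)\,\Big|\,\Upsilon\Big]=\int\mu\big(\Psi(\mathbf t,\cdot)\,|\Pi|\big)\,\phi_{\mathbf t}(\mathbf w)\,d\mathbf t ,
\]
where $\mathbf t$ runs over tuples of distinct times in $[0,L]$. It extends from continuous to Borel $\Psi\ge0$, since both sides are measures that are finite when $\mathbf t$ is confined to a compact set of such tuples. It follows that under $M$ the conditional law of $\xi$ given $(\Upsilon,\Xi)$ is $\mu^*=|\Pi|\mu/\mu(|\Pi|)$, with $p=\#\Xi$.

The product $\Pi$ is a polynomial of degree at most $p$ in Gaussian variables. Hypercontractivity~\cite[Thm.~5.10]{Janson} gives $\|\Pi\|_4\le3^{p/2}\|\Pi\|_2$ under $\mu$, and H\"older's inequality then gives $\|\Pi\|_2\le3^p\|\Pi\|_1$. Let $\pi$ be the true conditional law of $\xi$ given $(\Upsilon,\Xi)$. By the Donsker--Varadhan inequality,
\[
 \KL(\pi\|\mu)=\KL(\pi\|\mu^*)+\pi\Big(\log\frac{d\mu^*}{d\mu}\Big)\le2\KL(\pi\|\mu^*)+\log\frac{\|\Pi\|_2^2}{\|\Pi\|_1^2}\le2\KL(\pi\|\mu^*)+p\log9 .
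\]
The chain rule and~\eqref{eq:PM} now give $\E\,\KL(\pi\|\mu)\le CL+o(L)$.

\emph{Step 4: Comparing entropies.} Let $\eta$ be $n\xi_1^L$ plus an independent standard Gaussian vector, and let $h$ denote differential entropy. The coordinates of $\eta-n\hat X$ have bounded second moments. Therefore
\[
 h(\eta|\Upsilon,\Xi)\le H(\hat X|\Upsilon,\Xi)+CL,\qquad h(\eta|\Upsilon)\ge h(\eta)-H(\Theta_1^L)\ge H(\hat X)-CL .
\]
Let $\Sigma$ be the covariance of $\xi_1^L$ given $\Upsilon$, and let $\Sigma'$ be its covariance under $\mu$. Under $\mu$, the density of $\eta$ is at most $\det(I+n^2\Sigma')^{-1/2}$. Data processing thus gives
\[
 h(\eta|\Upsilon,\Xi)\ge\tfrac12\E\log\det(I+n^2\Sigma')-\E\,\KL(\pi\|\mu).
\]
The matrix $\Sigma-\Sigma'$ is positive semidefinite and has rank at most $p$. Eigenvalue interlacing and the bound $\log(1+n^2x)\le2\log n+x$ for $x\ge0$ yield
\[
 \log\det(I+n^2\Sigma')\ge\log\det(I+n^2\Sigma)-2p\log n-\mathrm{tr}\,\Sigma .
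\]
Since Gaussian laws maximize entropy, $\frac12\E\log\det(I+n^2\Sigma)\ge h(\eta|\Upsilon)-CL$. Combining these bounds with $\E\,\mathrm{tr}\,\Sigma\le CL$, we get
\[
 H(\hat X|\Upsilon,\Xi)\ge H(\hat X)-\rho L\log n-CL-o(L).
\]

By~\eqref{eq:fano}, the same lower bound, reduced by $\varepsilon_m(\sigma)L$, holds for $H(\hat X\,|\,Y_m|_{[0,L]},N)$. Divide by $L$, and let first $L\to\infty$ and then $\sigma\to0$. This gives
\[
 \Hr(\hat X_n|Y_m,N)\ge\Hr(\hat X_n)-\rho\log n-C .
\]
As $m$ runs through the powers of two, the $\sigma$-fields of $Y_m$ increase to that of $Y$, up to null sets. Entropy rates are infima over the block length, so $\Hr(\hat X_n|Y,N)=\inf_m\Hr(\hat X_n|Y_m,N)$. The lemma follows.
\end{IEEEproof}

\end{document}
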